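# A necessary and sufficient condition for exact $\mathbb L^\infty/\mathbb L^1$ duality in optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an autonomous Lipschitz control system on an infinite horizon, with a compact control set and a nonnegative running cost. Goreac and Rapaport showed that minimizing the peak of an output under a budget and minimizing the budget under a peak constraint have mutually inverse value functions, provided these functions are lower semicontinuous. We replace this hypothesis by a pointwise condition on the dynamics and the cost, weaker than the usual convexity assumption. It yields *exact* duality, that is, duality with attainment of all finite values, for every output and initial state. On an open state space, the condition is also necessary for exact duality to hold for all outputs, provided small neighbourhoods can be left forever at finite cost. If the cost may carry arbitrary nonnegative state-dependent weights, we obtain a necessary and sufficient condition without this proviso. The results are applied to SIR models with nonlinear interventions.

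**Key words.** Optimal control, $\mathbb L^\infty$ cost, isoperimetric constraint, state constraint, duality, nonconvex dynamics.

## 1 Introduction

Let $x^{x_0,u}$ be the solution of $\dot x=f(x,u)$ starting at $x_0$. We compare the smallest peak that a given budget allows,
$$\overline V(x_0;g_0)=\inf_u\Big\{\sup_{t\ge0}h(x^{x_0,u}(t))\ :\ \int_0^\infty g(x^{x_0,u},u)\,dt\le g_0\Big\},$$
with the smallest budget that a given peak requires,
$$\underline V(x_0;h_0)=\inf_u\Big\{\int_0^\infty g(x^{x_0,u},u)\,dt\ :\ \sup_{t\ge0}h(x^{x_0,u}(t))\le h_0\Big\}.$$
For the SIR model, these problems were studied in [13] and [3] respectively.

The main theorem of Goreac and Rapaport [8, Theorem 4] states that $\underline V$ and $\overline V$ are generalized inverses if both are lower semicontinuous in the level. It also transfers optimal controls, assuming that they exist and that they are unique or correspond to a minimal level. The criteria for semicontinuity in [8, Proposition 7] require a convex extended velocity set. They require in addition either convergence of the discounted values or a uniform bound on a hitting time. The follow-up [9] gives an example where duality fails and returns to the SIR model.

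Our purpose is to identify the systems for which the duality holds. The relevant condition, Assumption 2 below, concerns only the points that are not equilibria of zero cost. At such a point, it asks that the *cone* generated by the extended velocities be convex, and that no convex combination of the vectors $(f,g)(x,u)$ vanish. Under the standing assumptions of [8], we prove the following.

1. The condition implies duality for every output, initial state and level. Both problems then have optimal controls when their values are finite, and the optimal controls of each are described completely in terms of the other (Theorem 2). No semicontinuity, uniqueness or hitting time hypothesis is needed.
2. If the state space is open, the condition is necessary for duality with attainment to hold for all outputs and initial states (Theorem 3). For a fixed cost, this requires an escape property. For the family of costs $\lambda(x)g(x,u)$, we obtain a characterization with no additional hypothesis.

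The converse is the main contribution. It is proved for data that are only Lipschitz in the state, and without controllability.

Several ingredients come from earlier work. Existence by compactness under convexity is classical [6]; see [14] for vanishing costs on an infinite horizon. Time changes are used in the theory of parametric integrals [6], and Cellina and Ornelas [5] used them to weaken convexity in autonomous problems. The reading of budget constraints through Pareto fronts appears in [12], and gaps caused by chattering under state constraints are studied in [2].

For the converse, we build trajectories backwards in time, following Ingalls, Sontag and Wang [10]. Their approximations move the initial point, whereas a failure of duality has to occur at one fixed initial point. Lemma 5 overcomes this difficulty by a maximal rank argument in the spirit of Krener [11], combined with Browder's continuation theorem [4].

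Section 2 sets out the framework, Section 3 contains the two theorems and their proofs, and Section 4 treats the epidemic models.

## 2 Preliminaries

### 2.1 Dynamics and Assumptions

We study
$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=x_0\in\Omega\subset\mathbb R^n,\tag{1}$$
with Borel controls $u:\mathbb R_+\to U$. The following hypotheses of [8] are in force throughout.

**Assumption 1.**

1. $U$ is a compact metric space.
2. The maps $f:\Omega\times U\to\mathbb R^n$ and $g:\Omega\times U\to\mathbb R_+$ are continuous, and $L$-Lipschitz in $x$ uniformly in $u$. The function $g$ is bounded.
3. The *output* $h:\Omega\to\mathbb R$ is bounded and Lipschitz.
4. For every control and every $x_0\in\Omega$, the solution $x^{x_0,u}$ of (1) exists and stays in $\Omega$ for all $t\ge0$.

A *weight* is a bounded Lipschitz function $\lambda:\Omega\to\mathbb R_+$. We write $F=(f,g)$, denote convex hulls by $\operatorname{co}$, and set
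$$Z=\{x\in\Omega:\ 0\in F(x,U)\},\qquad \mathcal C(x)=\{\mu F(x,u)+(0,r):\ u\in U,\ \mu\ge0,\ r\ge0\}.$$
Thus $Z$ consists of the points at which the system can rest for free.

**Assumption 2.** For every $x\in\Omega\setminus Z$,

(a) the cone $\mathcal C(x)$ is convex;

(b) $0\notin\operatorname{co}F(x,U)$.

The convexity of $F(x,U)+\{0\}\times\mathbb R_+$, assumed in [8], implies both (a) and (b), because $g\ge0$. Section 4 contains a model that satisfies Assumption 2 although this set is convex at no point.

One of the converse statements uses the following *escape property* of a point $\bar x$.

**(E)** There is a neighbourhood $N$ of $\bar x$ such that from every point of $N$ starts a trajectory of finite cost that lies outside $N$ for all large times.

### 2.2 The Control Problems

The cost and the peak of a control are
$$\underline J(x_0,u)=\int_0^\infty g(x^{x_0,u}(t),u(t))\,dt,\qquad \overline J(x_0,u)=\sup_{t\ge0}h(x^{x_0,u}(t)).$$

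**Problem $\underline{\mathcal P}(x_0;h_0)$**, for $h_0\in\mathbb R$: minimize $\underline J$ subject to $\overline J\le h_0$.

**Problem $\overline{\mathcal P}(x_0;g_0)$**, for $g_0\in\mathbb R_+$: minimize $\overline J$ subject to $\underline J\le g_0$.

Their values are $\underline V(x_0;h_0)$ and $\overline V(x_0;g_0)$, with $\inf\emptyset=+\infty$. We say that *duality* holds at $x_0$ if
$$\underline V(x_0;h_0)\le g_0\iff\overline V(x_0;g_0)\le h_0\qquad\text{for all }(h_0,g_0)\in\mathbb R\times\mathbb R_+.\tag{2}$$
The duality is *exact* if, in addition, each problem has an optimal control whenever its value is finite.

Both values are non-increasing in the level, so lower semicontinuity in the level is the same as right continuity. The next elementary statement is a variant of [8, Theorem 4(1)–(2)].

**Proposition 1.** *For all $x_0,h_0,g_0$,*
$$\inf\{g':\overline V(x_0;g')\le h_0\}=\underline V(x_0;h_0+),\qquad \inf\{h':\underline V(x_0;h')\le g_0\}=\overline V(x_0;g_0+).$$
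*In particular, duality at $x_0$ implies that $\underline V(x_0;\cdot)$ is right continuous on $\mathbb R$.*

**Proof.** If $\overline V(x_0;g')\le h_0$, then for each $\varepsilon>0$ some control has cost at most $g'$ and peak at most $h_0+\varepsilon$. Hence $\underline V(x_0;h_0+)\le g'$. If $\underline V(x_0;h_0+)<g'$, such controls again exist for each $\varepsilon$, so $\overline V(x_0;g')\le h_0$. This proves the first identity, and the second is symmetric. Under (2), the first infimum equals $\underline V(x_0;h_0)$. ∎

## 3 The Main Results

### 3.1 The Duality Result

**Theorem 2.** *Under Assumptions 1 and 2, the following statements hold.*

1. *The functions $\underline V$ and $\overline V$ are lower semicontinuous, jointly in the initial state and the level.*
2. *Exact duality holds at every $x_0\in\Omega$. In particular, with $\min\emptyset=+\infty$,*
$$\underline V(x_0;h_0)=\min\{g_0:\overline V(x_0;g_0)\le h_0\},\qquad \overline V(x_0;g_0)=\min\{h_0:\underline V(x_0;h_0)\le g_0\}.$$
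3. *If $g_0=\underline V(x_0;h_0)<\infty$, the optimal controls of $\overline{\mathcal P}(x_0;g_0)$ are exactly the optimal controls of $\underline{\mathcal P}(x_0;h_0)$ that have the least peak. Such controls exist.*
4. *If $h_0=\overline V(x_0;g_0)<\infty$, the optimal controls of $\underline{\mathcal P}(x_0;h_0)$ are exactly the optimal controls of $\overline{\mathcal P}(x_0;g_0)$ that have the least cost. Such controls exist.*

**Proof.** We show that
$$\mathcal A=\{(x_0,h_0,g_0):\ \text{some control has }\overline J(x_0,u)\le h_0\text{ and }\underline J(x_0,u)\le g_0\}$$
is closed in $\Omega\times\mathbb R\times\mathbb R_+$. Let $(x_l,h_l,g_l)\in\mathcal A$ converge to a point $(x_0,h_0,g_0)$ of this product.

*Step 1: a relaxed limit.* Extend $F$ and $h$ by continuity to $\overline\Omega$. By the compactness theorem for convex differential inclusions [1], a subsequence of the corresponding trajectories and accumulated costs converges locally uniformly to a pair $(y,z)$ with
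$$(\dot y,\dot z)\in\operatorname{co}F(y,U)\ \text{ a.e.},\qquad (y,z)(0)=(x_0,0),\qquad h(y)\le h_0,\qquad z\le g_0.$$
Let $Z'=\{x\in\overline\Omega:0\in F(x,U)\}$. This set is closed, and $Z'\cap\Omega=Z$. Let $\tau\in[0,\infty]$ be the first time at which $y$ meets $Z'$.

Since $g\ge0$, an identity $v=\mu F(x,u)+(0,r)$ implies $\mu|F(x,u)|\le|v|$ and $r\le|v|$. Near a point outside $Z'$, the function $|F|$ is bounded below, so $\mu$ and $r$ stay bounded when $v$ does. The inclusion $\operatorname{co}F(x,U)\subset\mathcal C(x)$, given by (a) on $\Omega\setminus Z$, therefore extends by continuity to $\overline\Omega\setminus Z'$. Filippov's selection lemma now gives Borel functions $w:[0,\tau)\to U$ and $\mu:[0,\tau)\to\mathbb R_+$, with $\mu$ locally bounded, such that
$$\dot y=\mu f(y,w),\qquad \dot z\ge\mu g(y,w)\qquad\text{a.e. on }[0,\tau).$$

*Step 2: a change of time.* Put $\sigma(t)=\int_0^t\mu$ and $S=\int_0^\tau\mu$. For $s<S$, let $\vartheta(s)=\min\{t:\sigma(t)=s\}$ and $u(s)=w(\vartheta(s))$. The map $\sigma$ carries $\mu\,dt$ to Lebesgue measure, and $\vartheta(\sigma(t))=t$ for $\mu\,dt$-almost every $t$. Consequently
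$$y(t)=x_0+\int_0^{\sigma(t)}f(y(\vartheta(s)),u(s))\,ds,\qquad z(t)\ge\int_0^{\sigma(t)}g(y(\vartheta(s)),u(s))\,ds.$$
By uniqueness of solutions, $y\circ\vartheta=x^{x_0,u}$ on $[0,S)$. On this interval the output is at most $h_0$ and the total cost is at most $g_0$. If $S=\infty$, we are done.

*Step 3: the case $S<\infty$.* The point $x^*=x^{x_0,u}(S)$ lies in $\Omega$, and $y(t)\to x^*$ as $t\to\tau$. If $\tau<\infty$, then $x^*\in Z$.

If $\tau=\infty$, then $(y,z)$ converges, so $(y,z)(t+1)-(y,z)(t)\to0$. The distance from this increment to $\operatorname{co}F(x^*,U)$ also tends to zero. Thus $0\in\operatorname{co}F(x^*,U)$, and (b) gives $x^*\in Z$.

In both cases the trajectory can rest at $x^*$ for free after time $S$. Hence $\mathcal A$ is closed.

*Step 4: conclusion.* By closedness, each inequality in (2) is equivalent to $(x_0,h_0,g_0)\in\mathcal A$. This proves items 1 and 2.

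In item 3, the set $\{u:\underline J\le g_0,\ \overline J\le h_0\}$ is nonempty and consists of the optimal controls of $\underline{\mathcal P}(x_0;h_0)$. Minimizing $\overline J$ over this set gives the same minimizers as minimizing it over $\{\underline J\le g_0\}$, and these exist by item 2. Item 4 is symmetric. ∎

We now state the converse.

**Theorem 3.** *Let Assumption 1 hold and let $\Omega$ be open.*

1. *Suppose that every point of $\Omega\setminus Z$ has property (E). Then exact duality holds for all outputs and initial states if and only if Assumption 2 holds.*
2. *Without any further hypothesis, exact duality holds for all outputs, all initial states and all weighted costs $\lambda g$ if and only if Assumption 2 holds and*
$$0\in\operatorname{co}f(x,U)\ \Longrightarrow\ 0\in f(x,U)\qquad\text{for every }x\in\Omega.\tag{3}$$
3. *Suppose that Assumption 2(b) holds. Then items 1 and 2 remain true when exact duality is replaced by duality, or by lower semicontinuity of $\underline V(x_0;\cdot)$ on $\mathbb R$.*

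*For the "only if" parts, smooth outputs and weights suffice.*

Some hypothesis such as (E) is needed in item 1. Indeed, if $g\equiv1$, all values are infinite and exact duality holds whatever the cones are. The theorem concerns all outputs at once; for a particular output, duality may hold without Assumption 2.

### 3.2 Necessity of the criterion

Throughout this subsection $\Omega$ is open. Every nonempty closed set $K\subset\mathbb R^n$ is the zero set of a smooth, bounded, Lipschitz function $h\ge0$, which we call an *output for $K$*. For such an output, $\underline V(x_0;0)$ is the infimum of the cost of staying in $K$.

#### Convexity of the cones

**Proposition 4.** *Let $\bar x\in\Omega\setminus Z$, and suppose that $\mathcal C(\bar x)$ is not convex.*

1. *If $\bar x$ has property (E), then $\underline V(x_0;0+)<\underline V(x_0;0)$ for some smooth output and some $x_0$.*
2. *There is a smooth weight with $\lambda(\bar x)=1$ such that $\bar x$ has property (E) for the cost $\lambda g$.*

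**Proof.** *Step 1: a direction that requires chattering.* There are $u_1,u_2\in U$ and $a\in(0,1)$ such that
$$(f_a,g_a):=aF(\cdot,u_1)+(1-a)F(\cdot,u_2)$$
satisfies $(f_a,g_a)(\bar x)\notin\mathcal C(\bar x)$. In particular, $f_a(\bar x)\ne0$.

The pairs $(u,b)\in U\times\mathbb R$ with $f(\bar x,u)=bf_a(\bar x)$ form a compact set. On it, $g(\bar x,u)>bg_a(\bar x)$ whenever $b\ge0$. For $b=0$ this holds because $\bar x\notin Z$, and for $b>0$ it holds by the choice of $(f_a,g_a)$. Hence, for some $\eta>0$, the function $g(\bar x,u)-b(g_a(\bar x)+\eta)$ is positive on the whole set, negative $b$ included.

By compactness, there are $\eta'>0$ and a closed ball $B=\overline B(\bar x,4r)\subset\Omega$ on which $f_a\neq0$ and
$$f(x,u)=bf_a(x)\ \Longrightarrow\ g(x,u)\ge b\,(g_a(x)+\eta)+\eta'.\tag{4}$$
The vectors $f(x,u_1)$ and $f(x,u_2)$ are linearly independent on $B$. Otherwise both would be multiples of $f_a(x)$, and averaging (4) would give $g_a\ge g_a+\eta+\eta'$.

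Shrinking $B$, we find vectors $e,\nu$, with $|e|=1$, and constants $M,\kappa>0$ such that, on $B$,
$$|f|\le M,\qquad\langle e,f(\cdot,u_i)\rangle\ge\kappa\ \ (i=1,2),\qquad \langle\nu,f(\cdot,u_1)\rangle\ge1,\qquad \langle\nu,f(\cdot,u_2)\rangle\le-1.$$

*Step 2: proof of item 2.* Start in $\overline B(\bar x,r)$. Choose $u_1$ if $\langle\nu,x-\bar x\rangle\ge0$, and $u_2$ otherwise. Keep this control until the state has left $B(\bar x,2r)$ and come back to $\overline B(\bar x,r)$, then choose again by the same rule.

At time $t$ after a return, and until the next exit,
$$|x-\bar x|\ge\max\{r-Mt,\ t/|\nu|\}\ge r_0:=\frac r{1+M|\nu|}.$$
Each cycle lasts at least $r/M$, so the control is defined for all times. After its first exit, the trajectory never enters $N=B(\bar x,r_0)$. Any smooth weight supported in $N$ with $\lambda(\bar x)=1$ has the required property.

*Step 3: a family of constraints.* From now on assume (E), and shrink $B$ so that $B\subset N$. For $0<\rho\le r$, put $T=\rho\kappa/M^2$. For $x\in\overline B(\bar x,2r)$, let $\xi_x:[0,T]\to B$ solve $\dot\xi=f_a(\xi)$ with $\xi(T)=x$. Set
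$$D(x)=B(x-\rho e,\rho),\qquad K(x)=\xi_x([0,T])\cup(\mathbb R^n\setminus D(x)).$$
For $t<T$,
$$|\xi_x(t)-x+\rho e|^2\le\rho^2-2\rho\kappa(T-t)+M^2(T-t)^2<\rho^2.$$
So the arc lies in the open ball $D(x)$, except for its endpoint $x$.

Let $w_\rho(x)$ be the infimum of the costs of the trajectories from $x$ that stay in $K(x)$. With local convergence in measure, the controls form a Polish space. The constraint is closed in $(x,u)$, and the cost is lower semicontinuous. Hence the sets $\{w_\rho<c\}$ are analytic, and $w_\rho$ is Lebesgue measurable.

We claim that $\{w_\rho<\infty\}$ has positive measure for some $\rho$. Let $\varphi^i$ be the flow of $f(\cdot,u_i)$. Fix $z\in B(\bar x,r)$ and a trajectory $\gamma$ from $z$ given by (E). We have
$$\varphi^1_{-s}\varphi^2_{-t}(z)=z-sf(z,u_1)-tf(z,u_2)+O(s^2+t^2).$$
By Brouwer's theorem, the projection of these points on the plane of the two velocities has nonempty interior, when $(s,t)$ ranges over any small square $(0,\varepsilon)^2$. On the other hand, the part of $\gamma$ in $N$ is contained in a compact curve of finite length. So for some small rational $s,t>0$, the point $x=\varphi^1_{-s}\varphi^2_{-t}(z)$ is at positive distance from all of $\gamma$.

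From $x$, apply $u_1$ for time $s$, apply $u_2$ for time $t$, and then follow $\gamma$. The first two pieces stay in the half-space $\{\langle e,\cdot-x\rangle\ge0\}$, which misses $D(x)$. For small $\rho$, the trajectory $\gamma$ misses $D(x)$ as well, so $w_\rho(x)<\infty$. Thus $B(\bar x,r)$ is covered by the countably many Lipschitz images $\varphi^2_t\varphi^1_s(\{w_\rho<\infty\})$, with $s,t,\rho$ rational. The claim follows, and we fix such a $\rho$.

*Step 4: the jump.* Start at $\xi_x(0)$ and alternate $u_1$ and $u_2$, in proportions $a$ and $1-a$, with period $T/l$. Let $\Theta_l(x)$ be the position at time $T$. As $l\to\infty$, these trajectories converge to $\xi_x$ and their costs converge to $\int_0^Tg_a(\xi_x)$, uniformly in $x$. By Gronwall's inequality,
$$|\Theta_l(x)-\Theta_l(x')|\ge e^{-2LT}|x-x'|.$$

Lusin's theorem gives a compact set $S$ of positive measure on which $w_\rho$ is finite and continuous. The map $\Theta_l$ sends $\{x\in S:\Theta_l(x)\notin S\}$ into $S^{\varepsilon_l}\setminus S$, where $S^{\varepsilon_l}$ is the $\varepsilon_l$-neighbourhood of $S$ and $\varepsilon_l\to0$. The measure of $\{x\in S:\Theta_l(x)\notin S\}$ therefore tends to zero. Consequently, some $x\in S$ satisfies $\Theta_l(x)\in S$ for infinitely many $l$.

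Take $x_0=\xi_x(0)$ and an output for $K(x)$. Follow the alternating control, then a nearly optimal control for $w_\rho(\Theta_l(x))$. Since $K(\Theta_l(x))$ lies within distance $o(1)$ of $K(x)$,
$$\underline V(x_0;0+)\le\int_0^Tg_a(\xi_x)+w_\rho(x)<\infty.$$

Now consider a trajectory from $x_0$ that stays in $K(x)$. Until it leaves $D(x)$, it has the form $\xi_x(\sigma(t))$ with $\sigma$ Lipschitz and $\sigma(0)=0$. By (4) with $b=\dot\sigma$, its cost up to time $t$ is at least
$$\int_0^{\sigma(t)}(g_a(\xi_x)+\eta)+\eta't.$$
If its total cost is finite, it must leave $D(x)$, and it can do so only at $x$. Hence
$$\underline V(x_0;0)\ge\int_0^Tg_a(\xi_x)+\eta T+w_\rho(x)>\underline V(x_0;0+).\qquad∎$$

#### Equilibria of the relaxed system

To treat condition (b), we need a geometric lemma. Let $Y_1,\dots,Y_m$ be bounded Lipschitz vector fields on $\mathbb R^n$. Suppose that $\langle e_j,Y_j\rangle\ge1$ everywhere, for some constant vectors $e_j$. Their orbits are then closed sets, traversed injectively.

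A *chain* is a curve made of finitely many consecutive integral arcs of these fields, each of positive duration. A single point also counts as a chain. A chain is *simple* if it is injective and if, at each switching time, the outgoing velocity is not a negative multiple of the incoming one.

Near each point of a simple chain, some linear form increases along it at a positive rate. By compactness, a simple chain therefore remains simple after small changes of its starting point and durations.

Fix $\bar x$, and let $R_\rho$ be the closure of the set of endpoints of the chains from $\bar x$ contained in the open ball $B(\bar x,\rho)$.

We shall use Rademacher's theorem, the area formula [7], and **Browder's theorem** [4, 15]. The latter states that if $Q$ is a closed Euclidean ball and $\Phi:Q\times[0,T]\to Q$ is continuous, then $\{(\theta,t):\Phi(\theta,t)=\theta\}$ contains a connected set meeting both $t=0$ and $t=T$.

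**Lemma 5.** *Every open ball $B$ centred at $\bar x$ contains a simple chain $\Gamma$, from $\bar x$ to a point $x_1\neq\bar x$, with the following property. If $y_l\in R_{\rho_l}$ and $\rho_l\to0$, then for large $l$ some chain joins $y_l$ to $x_1$, uses the same sequence of fields as $\Gamma$, and has durations converging to those of $\Gamma$.*

**Proof.** *Step 1: simple chains suffice to define $R_\rho$.* We show that, for any chain from $\bar x$, there are simple chains from $\bar x$ that stay arbitrarily close to its image and end arbitrarily close to its endpoint.

By induction on the number of arcs and continuous dependence, it is enough to consider a simple chain $y:[0,T]\to\mathbb R^n$ followed by one arc of a field $Y$. Let $\varphi$ be the flow of $Y$, let $S$ be the duration of this arc, and let $z=\varphi_S(y(T))$. Define the Lipschitz function
$$d(t)=\min_{0\le\sigma\le S}|\varphi_\sigma(y(t))-z|,$$
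which vanishes at $T$. If $z\in y([0,T])$, truncate $y$. If $d(0)=0$, use the $Y$-arc from $\bar x$ to $z$, which is part of the last arc.

Otherwise, let $0<\alpha<\min\{d(0),\operatorname{dist}(z,y([0,T]))\}$, and let $t_\alpha$ be the first time at which $d=\alpha$. The times at which $d'$ vanishes or does not exist have a null image under $d$. So we can take $\alpha$ arbitrarily small with $d'(t_\alpha)<0$. Let $\sigma$ realize the minimum in $d(t_\alpha)$; then $\sigma>0$.

Follow $y$ up to $t_\alpha$, then $Y$ for time $\sigma$. The new arc ends at distance $\alpha$ from $z$, and so lies within $O(\alpha)$ of the old one. It does not meet $y([0,t_\alpha))$, since a meeting at $y(t')$ would give $d(t')\le\alpha$.

Finally, suppose that the incoming velocity were $-cY(y(t_\alpha))$ with $c>0$. Then $y(t_\alpha-\varepsilon)=\varphi_{c\varepsilon}(y(t_\alpha))+o(\varepsilon)$. Using the time $\sigma-c\varepsilon$ in the definition of $d$ gives $d(t_\alpha-\varepsilon)\le\alpha+o(\varepsilon)$, contrary to $d'(t_\alpha)<0$. The new chain is therefore simple.

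*Step 2: a chain of maximal rank.* Let $k$ be the largest integer with the following property: for some simple chain from $\bar x$ in $B$, the endpoint, viewed as a function of $k$ of the durations, has an injective differential at their given values. Then $1\le k\le n$.

We may arrange that the first duration is one of the $k$. To see this, let $E(\theta,\theta')$ be the endpoint, where $\theta\in\mathbb R^k$ increments the selected durations and $\theta'$ the others. Let $\pi$ be a linear left inverse of $D_\theta E(0,0)$. By Brouwer's theorem, the image of a small ball under $\pi E(\cdot,\theta')$ has nonempty interior for all sufficiently small $\theta'$. The Jacobian of each of these maps is thus nonzero on a set of positive measure.

By the theorems of Fubini and Rademacher, there is a nearby simple chain at which $E$ is differentiable in all variables, with rank at least $k$. Its derivative in the first duration is nonzero, because the fields do not vanish and their flows are bi-Lipschitz. Complete this column to $k$ independent columns.

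Fix such a chain $\Gamma$, with endpoint $x_1$. Let $Y$ be its first field and $\varphi$ the flow of $Y$. Let $G(\theta,p)$ be the endpoint obtained by starting at $p$ and incrementing the selected durations by $\theta$, where $\theta_1$ increments the first one. Let $\pi$ now be a left inverse of $D_\theta G(0,\bar x)$, and put $Q_r=\{\theta\in\mathbb R^k:|\theta|\le r\}$.

Choose $r$, and then $\rho$, so small that the following hold for $\theta\in Q_{2r}$ and $p\in\overline B(\bar x,\rho)$.

- The perturbed chain is simple and lies in $B$. Its arcs other than the first avoid $\overline B(\bar x,\rho)$.
- Two points of $\overline B(\bar x,\rho)$ on the same $Y$-orbit are separated by a flow time of at most $r$.
- We have
$$|\pi(G(\theta,\bar x)-x_1)-\theta|\le|\theta|/4,\qquad |\pi(G(\theta,p)-G(\theta,\bar x))|\le r/4.\tag{5}$$

*Step 3: moving the starting point adds no dimension.* Let $y:[0,T]\to B(\bar x,\rho)$ be a simple chain from $\bar x$, and put $H(\theta,t)=G(\theta,y(t))$. We claim that
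$$\mathcal H^{k+1}\big(H(Q_r\times[0,T])\big)=0,\tag{6}$$
where $\mathcal H^{k+1}$ is Hausdorff measure.

Let $A$ be the set of times $t$ at which $y$ visits the $Y$-orbit of $y(t)$ for the first time. Its complement is a countable union of compact sets, so $A$ is Borel. Replacing $p$ by $\varphi_\sigma(p)$ in $G$ amounts to adding $\sigma$ to $\theta_1$. Therefore
$$H(Q_r\times[0,T])\subset H(Q_{2r}\times A).$$

Consider a point $(\theta,t)$ at which $H$ is differentiable, with $|\theta|<2r$ and with $t\in A\cap(0,T)$ not a switching time. If $\dot y(t)=cY(y(t))$ for some $c\in\mathbb R$, then $\partial_tH=c\,\partial_{\theta_1}H$, so $DH$ has rank at most $k$.

Otherwise, follow $y$ up to $t$ and then the perturbed chain from $y(t)$. The first added arc avoids $y([0,t))$ because $t\in A$. The later arcs avoid $B(\bar x,\rho)$. The resulting chain is thus simple, and $H$ is its endpoint as a function of $k+1$ durations. By maximality, $DH$ again has rank at most $k$. The area formula now gives (6).

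*Step 4: the point $x_1$ is reached.* Suppose that $\delta:=\operatorname{dist}(x_1,H(Q_r,T))>0$. For $\zeta\in Q_{r/2}$, the inequalities (5) show that
$$(\theta,t)\longmapsto\theta-\pi(H(\theta,t)-x_1)+\zeta$$
takes values in $Q_r$. Browder's theorem gives a connected set on which $\pi(H-x_1)=\zeta$ and which meets both $t=0$ and $t=T$.

At its points with $t=0$, (5) gives $|\theta|\le\frac43|\zeta|$. Hence $|H-x_1|\le c|\zeta|$ there, for a constant $c$. At its points with $t=T$, we have $|H-x_1|\ge\delta$. The image of $H(Q_r\times[0,T])$ under the Lipschitz map $x\mapsto(\pi(x-x_1),|x-x_1|)$ therefore contains
$$\{(\zeta,b):\ |\zeta|\le r/2,\ c|\zeta|\le b\le\delta\}.$$
This set has positive measure in $\mathbb R^{k+1}$, which contradicts (6).

Thus $x_1\in G(Q_r,y(T))$. By Step 1 and compactness, for every $p\in R_\rho$ there is $\theta\in Q_r$ with $G(\theta,p)=x_1$. For this $\theta$, (5) gives
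$$\tfrac34|\theta|\le|\pi(G(\theta,\bar x)-G(\theta,p))|,$$
and the right-hand side tends to zero as $p\to\bar x$. ∎

**Proposition 6.** *Let $\bar x\in\Omega\setminus Z$ satisfy $0\in\operatorname{co}F(\bar x,U)$. Then, for some smooth output and some $x_0$, either $\underline V(x_0;0+)<\underline V(x_0;0)$, or $\underline V(x_0;0)$ is finite and not attained.*

**Proof.** Choose $u_1,\dots,u_m$ and $a_i>0$ with $\sum a_i=1$ and $\sum a_iF(\bar x,u_i)=0$. Then $g(\bar x,u_i)=0$, and so $f(\bar x,u_i)\ne0$.

Take a ball $B$ centred at $\bar x$, with $\overline B\subset\Omega$, and $\delta,M>0$ such that, on $\overline B$,
$$|f|+g\ge\delta,\qquad |f|\le M,\qquad \langle f(\cdot,u_i),f(\bar x,u_i)\rangle\ge\delta.$$
Let $P$ be the projection on $\overline B$, and put $Y_i=-f(P(\cdot),u_i)$. Lemma 5 applies to these fields. Any chain in $B$, run backwards, is a trajectory of (1).

*Step 1: staying near $\bar x$ cheaply.* Let $\Psi_\varepsilon$ be the map that follows $Y_1,\dots,Y_m$ for the times $a_1\varepsilon,\dots,a_m\varepsilon$. It is $e^{L\varepsilon}$-Lipschitz. Since $\sum a_iY_i(\bar x)=0$, it satisfies $|\Psi_\varepsilon(\bar x)-\bar x|\le LM\varepsilon^2$.

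For small $s>0$ with $Ls\le1/2$, set
$$p_{j,N}=\Psi_{s/j}\circ\Psi_{s/(j+1)}\circ\dots\circ\Psi_{s/N}(\bar x),\qquad p_{j,j-1}=\bar x.$$
Using $\sum_{i=j}^{N-1}1/i\le1+\log(N/j)$, we get
$$|p_{j,N}-p_{j,N-1}|\le(eN/j)^{1/2}\,LMs^2/N^2.$$
Hence $|p_{j,N}-\bar x|\le3Ms/j$, and $p_{j,N}$ converges as $N\to\infty$ to a point $p_j$ with $p_j=\Psi_{s/j}(p_{j+1})$. The chains defining $p_{1,N}$ stay within $4Ms$ of $\bar x$, so $p_1\in R_{5Ms}$.

Running the cycles backwards gives a trajectory of (1) through $p_1,p_2,\dots$. Its $j$-th cycle lasts $s/j$ and stays within $4Ms/j$ of $\bar x$. The trajectory is therefore defined on all of $\mathbb R_+$. Since $g(\bar x,u_i)=0$, its cost is at most $4LMs^2\sum_j j^{-2}$.

*Step 2: a fixed initial point.* Let $\Gamma$ and $x_1$ be given by Lemma 5. Let $K$ be the image of $\Gamma$, and take an output for $K$.

For small $s$, the lemma gives a trajectory from $x_1$ to $p_1$, which we continue as in Step 1. As $s\to0$, these trajectories have bounded cost and lie within distance $o(1)$ of $K$. Hence $\underline V(x_1;0+)<\infty$.

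If neither alternative of the proposition holds at $x_1$, there is an optimal trajectory $x(\cdot)$ of finite cost that stays in $K$. Since $|f|+g\ge\delta$, it has infinite length. But $K$ is a simple arc of finite length, so the continuous function $\sigma(t)=\Gamma^{-1}(x(t))$ is not monotone.

Thus, on some interval, $\sigma$ has a maximum strictly above its values at both ends, or a minimum strictly below them. Let $\hat t$ be a time at which this extremum is attained, and let $\hat x=x(\hat t)$. For each nearby level, consider the last crossing before $\hat t$ and the first crossing after $\hat t$. The trajectory between these two times is a closed loop through $\hat x$, of positive duration. These loops have arbitrarily small diameter. Each has zero cost, since otherwise deleting it would improve $x(\cdot)$.

Now take an output for $\{\hat x\}$. Repeating these loops periodically gives $\underline V(\hat x;0+)=0$. A trajectory resting at $\hat x$ has $f=0$, and hence $g\ge\delta$, almost everywhere. So $\underline V(\hat x;0)=+\infty$, and the first alternative holds at $\hat x$. ∎

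**Proof of Theorem 3.** By Proposition 1, exact duality excludes the conclusions of Proposition 4(1) and Proposition 6. Together with Theorem 2, this proves item 1.

For necessity in item 2, Proposition 6 with $\lambda=1$ gives Assumption 2(b), and with $\lambda=0$ it gives (3). If (a) failed at $\bar x$, we could take the weight from Proposition 4(2), which does not change $F(\bar x,\cdot)$. Proposition 4(1), applied to $\lambda g$, would then give a contradiction.

For sufficiency, we check Assumption 2 for $\lambda g$. Let $x$ be a point with $0\notin(f,\lambda g)(x,U)$. Then $x\notin Z$. The cone for $\lambda g$ is the image of $\mathcal C(x)$ under $(v,c)\mapsto(v,\lambda(x)c)$, plus the ray $\{0\}\times\mathbb R_+$. It is therefore convex. Condition (b) for $\lambda g$ follows from (b) for $g$ if $\lambda(x)>0$, and from (3) if $\lambda(x)=0$. So Theorem 2 applies.

For item 3, note that Proposition 4 contradicts lower semicontinuity itself. So does Proposition 6 for the zero cost, because a finite value is then automatically attained. Attainment was thus used only to derive (b), which is now assumed. ∎

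## 4 Illustration on an epidemiological model

Consider an intervention $u\in U=[0,\bar u]$ that acts on both transmission and removal:
$$\dot s=-b(u)si,\qquad \dot i=b(u)si-c(u)i,\qquad \Omega=\{s>0,\ i>0,\ s+i<1\}.\tag{7}$$
We assume that $b\ge0$ and $c>0$ are continuous, and that the reproduction number $R(u)=b(u)/c(u)$ is strictly monotone. The cost $g$ satisfies Assumption 1 and vanishes for $u=0$.

**Proposition 7.** *For system (7), the following are equivalent.*

1. *Duality holds for all outputs and initial states.*
2. *Exact duality holds for all outputs and initial states.*
3. *For each $x\in\Omega$, the quantity $g(x,u)/c(u)$ is a convex function of $R(u)$.*

**Proof.** We have $\dot s+\dot i=-c(u)i<0$. Hence $Z=\emptyset$ and Assumption 2(b) holds. The control $u=0$ costs nothing and makes $i$ tend to zero, so every point has property (E).

Write $f(x,u)=c(u)A(x)(R(u),1)$, where $A(x)(p,p')=(-sip,\ sip-ip')$ is invertible. In the corresponding coordinates, $\mathcal C(x)$ is the union of the ray $\{0\}\times\mathbb R_+$ and the cone over the epigraph of $R(u)\mapsto g(x,u)/c(u)$. It is convex exactly when this function is convex. Items 1 and 3 of Theorem 3 complete the proof. ∎

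We give three examples, with $\beta,\gamma>0$ and $0<\bar u\le1$.

**The model of [8].** Let $b=\beta(1-u)$, $c=\gamma$ and $g=\lambda(s,i)u$. Exact duality holds for every weight $\lambda$, every output and every level. The verification in [8], for $h=i$, uses the explicit cost of the greedy policy. It assumes $\bar u<1-\gamma/\beta$ and $h_0<1-\gamma/(\beta(1-\bar u))$. Neither restriction is needed for duality.

**A model with nonconvex velocity sets.** Let $b=\beta(1-u)^2$, $c=\gamma+\kappa u$ with $\kappa>0$, and $g=\lambda(s,i)u$. Each set $f(x,U)$ is an arc of a parabola, so the convexity assumption of [8] fails at every point. With $q=u/(\gamma+\kappa u)$, we have
$$R=\frac\beta\gamma\,\frac{(1-(\gamma+\kappa)q)^2}{1-\kappa q}.$$
This is a convex decreasing function of $q$, so $q$ is a convex function of $R$. Since $g/c=\lambda q$, exact duality holds for every weight and every output.

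**A concave cost.** Let $b=\beta(1-u)$, $c=\gamma$ and $g=\sqrt u$. The third condition of Proposition 7 fails. Hence duality fails for some smooth output and some initial state.
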